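# A Short Averaging Proof of Strong Convergence for Variational Inequality and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short, self-contained proof of Khongtham's strong convergence theorem for a variational inequality with an inverse-strongly monotone mapping and a countable family of nonexpansive mappings in a real Hilbert space. The error is bounded in terms of a weighted average of the iterates, and one ergodic inequality shows that the weak cluster points of this average are solutions. Consecutive iterates are never compared. As a result, only the vanishing weights $\alpha_n$ need to have bounded variation. It is enough that the mappings converge pointwise to a mapping whose fixed points are their common fixed points, that the step sizes converge inside the admissible interval, and that the relaxation parameters converge to a number less than one.

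**Index Terms**—Fixed point, variational inequality, nonexpansive mapping, ergodic average, optimization problem

## I. INTRODUCTION

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex, with metric projection $P_C$. For $B:C\to H$, write $VI(C,B)$ for the set of $x\in C$ such that $\langle Bx,y-x\rangle\ge0$ for all $y\in C$. The mapping $B$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if $\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2$ on $C$. A mapping $T$ is *nonexpansive* if it is $1$-Lipschitz, and $F(T)$ is its fixed point set. A *contraction with constant* $k\in(0,1)$ is a $k$-Lipschitz mapping. A bounded linear operator $A$ is *strongly positive with constant* $\bar\gamma>0$ if $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$.

Khongtham [1] extended a scheme of Jung [2] from one nonexpansive mapping to a sequence $T_n:C\to C$:

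$$
\begin{aligned}
y_n&=\alpha_n(u+\gamma f(x_n))+(I-\alpha_n(I+\mu A))T_nP_C(x_n-\lambda_nBx_n),\\
x_{n+1}&=(1-\beta_n)y_n+\beta_nT_nP_C(y_n-\lambda_nBy_n).
\end{aligned}\tag{1.1}
$$

Here $C\pm C\subset C$, $u,x_1\in C$, and $B$ is $\alpha$-inverse-strongly monotone. The mapping $f:C\to C$ is a contraction with constant $k$, and $A$ is strongly positive on $C$ with constant $\bar\gamma\in(0,1)$. Also $\mu>0$ and $0<\gamma<(1+\mu)\bar\gamma/k$. The remaining hypotheses are:

- (a) $\alpha_n,\beta_n\in[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\sup\beta_n<1$, and $\{\lambda_n\}$ lies in a compact subinterval of $(0,2\alpha)$.
- (b) The series $\sum|\alpha_{n+1}-\alpha_n|$, $\sum|\beta_{n+1}-\beta_n|$ and $\sum|\lambda_{n+1}-\lambda_n|$ converge.
- (c) $\sum_n\sup_{x\in K}\|T_{n+1}x-T_nx\|<\infty$ for every bounded $K\subset C$.
- (d) The pointwise limit $T$ of $\{T_n\}$ satisfies $F(T)=\bigcap_nF(T_n)$, and $\Omega=F(T)\cap VI(C,B)\ne\emptyset$.

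Theorem 3.1 of [1] asserts that $\{x_n\}$ converges strongly to a point of $\Omega$ which solves

$$
\min_{x\in\Omega}\ \frac\mu2\langle Ax,x\rangle+\frac12\|x-u\|^2-h(x),\tag{1.2}
$$

where $h$ is a potential for $\gamma f$, that is, $h'=\gamma f$. For this last assertion $A$ is understood to be self-adjoint. In our copy of [1] the recursion is missing and several formulas are corrupted, so we have restored the statement from Jung's scheme and the proof in [1]. Remark 3.2 shows that neither the bound on $\beta_n$ nor the self-adjointness can be dropped.

The proof in [1] follows the pattern usual for Halpern's iteration [3], [4]. It first uses (b) and (c) to obtain $\|x_{n+1}-x_n\|\to0$. It then derives a series of residual limits and identifies weak cluster points through Opial's condition and maximal monotonicity. The shortest alternative we know is to reduce the scheme to Halpern's iteration, in the manner of Suzuki [5] and Aoyama and Kimura [6], and to apply the theorem of Aoyama, Kimura, Takahashi and Toyoda [7]. That route moves the estimate of consecutive iterates into [7], and one must still verify (c) for the composite mappings. Arguments such as those in [8], [9] avoid the estimate, but they use a strong nonexpansiveness of the iteration mappings that (1.1) need not have when $\beta_n=0$.

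In this paper we remove that stage of the proof. The basic error inequality involves the iterates through a *linear* functional, so it is enough to locate the weak cluster points of their *averages*. For averages, the required inequality telescopes. The proof needs no asymptotic regularity, demiclosedness principle or maximal monotonicity, and it uses neither (c) nor the last two series in (b).

The telescoping inequality comes from the nonlinear ergodic theory of Baillon [10] and Brézis and Browder [11]. Averages have been used with Halpern's iteration before: Shimizu and Takahashi [12] put them into the algorithm, and Shioji and Takahashi [13] used Banach limits together with asymptotic regularity. The construction of the limit point by a contraction is also standard [14]. Our contribution is to use the averages generated by the error recursion itself in place of asymptotic regularity. We know of no earlier proof along these lines.

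## II. PRELIMINARIES

We use Banach's contraction principle and the following textbook facts [15]. Bounded sequences in $C$ have weak cluster points in $C$. The fixed point set of a nonexpansive self-mapping of $C$ is closed and convex. For a nonempty closed convex set $K$, the point $P_Kx$ is the unique $y\in K$ with $\langle x-y,p-y\rangle\le0$ for all $p\in K$, and

$$
\|P_Kx-P_Kx'\|^2\le\langle x-x',P_Kx-P_Kx'\rangle.\tag{2.1}
$$

Let $B:C\to H$ be $\alpha$-inverse-strongly monotone and $0<\lambda<2\alpha$. Expanding the square gives

$$
\|(I-\lambda B)x-(I-\lambda B)x'\|^2\le\|x-x'\|^2-\lambda(2\alpha-\lambda)\|Bx-Bx'\|^2.\tag{2.2}
$$

Hence $J_\lambda=P_C(I-\lambda B)$ is nonexpansive. The characterization of $P_C$ gives $F(J_\lambda)=VI(C,B)$.

We need two lemmas. The first is a summation-by-parts variant of a familiar recursion lemma (see Xu [16]). The second is an instance of known facts about compositions of averaged mappings [15], [17].

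**Lemma 2.1.** *Let $a_n\in[0,1]$ satisfy $a_n\to0$, $\sum a_n=\infty$ and $\sum|a_{n+1}-a_n|<\infty$. Let $\{g_n\}$ be a bounded real sequence and let $\varepsilon_n\to0$. If real numbers $s_n$ satisfy*

$$
s_n\le(1-a_n)s_{n-1}+a_n(g_{n-1}-g_n+\varepsilon_n),\qquad n\ge2,
$$

*then $\limsup s_n\le0$.*

**Proof.** Put $M=\sup|g_n|$ and $b_n=a_{n+1}g_n+M\sum_{j>n}|a_{j+1}-a_j|$. Then $b_n\to0$ and $a_n(g_{n-1}-g_n)\le b_{n-1}-b_n$, so

$$
s_n+b_n\le(1-a_n)(s_{n-1}+b_{n-1})+a_n(b_{n-1}+\varepsilon_n).
$$

Given $\varepsilon>0$, choose $N$ with $b_{n-1}+\varepsilon_n\le\varepsilon$ for $n>N$. By induction,

$$
s_n+b_n-\varepsilon\le(s_N+b_N-\varepsilon)\prod_{j=N+1}^n(1-a_j)\longrightarrow0.
$$

Thus $\limsup s_n\le\varepsilon$. ∎

**Lemma 2.2.** *Let $T:C\to C$ be nonexpansive, with $\Omega=F(T)\cap VI(C,B)\ne\emptyset$. For $0<\lambda<2\alpha$ and $0\le\beta<1$, put $U=TJ_\lambda$ and $V=(1-\beta)I+\beta U$. Then $F(UV)=\Omega$.*

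**Proof.** The mappings $J_\lambda$, $U$ and $V$ are nonexpansive and fix every point of $\Omega$. Conversely, let $z=UVz$ and take $p\in\Omega$. Then

$$
\|z-p\|^2\le\|Vz-p\|^2\le\|z-p\|^2-\beta(1-\beta)\|Uz-z\|^2.
$$

So $Vz-z=\beta(Uz-z)=0$, and $z=TJ_\lambda z$. This forces $\|J_\lambda z-p\|=\|z-p\|$, and (2.2) gives $Bz=Bp$. Now (2.1) yields $\|J_\lambda z-p\|^2\le\langle z-p,J_\lambda z-p\rangle$, whence

$$
\|J_\lambda z-z\|^2\le\|z-p\|^2-\|J_\lambda z-p\|^2=0.
$$

Therefore $J_\lambda z=z$ and $Tz=z$. ∎

## III. MAIN RESULT

To allow an arbitrary closed convex set $C$, we project the first line of (1.1) onto $C$. In the setting of [1] this projection has no effect (Remark 3.1).

**Theorem 3.1.** *Let $B:C\to H$ be $\alpha$-inverse-strongly monotone. Let $T_n:C\to C$ be nonexpansive mappings converging pointwise to $T$, with $F(T)=\bigcap_nF(T_n)$ and $\Omega=F(T)\cap VI(C,B)\ne\emptyset$. Let $u\in H$, let $f:C\to H$ be a contraction with constant $k$, and let $A$ be a strongly positive bounded linear operator on $H$ with constant $\bar\gamma$. Let $\mu,\gamma>0$ satisfy $\gamma k<1+\mu\bar\gamma$. Starting from $x_1\in C$, define*

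$$
\begin{aligned}
y_n&=P_C\big[\alpha_n(u+\gamma f(x_n))+(I-\alpha_n(I+\mu A))T_nP_C(x_n-\lambda_nBx_n)\big],\\
x_{n+1}&=(1-\beta_n)y_n+\beta_nT_nP_C(y_n-\lambda_nBy_n),
\end{aligned}\tag{3.1}
$$

*where $\alpha_n,\beta_n\in[0,1]$ and $\lambda_n\in(0,2\alpha)$ satisfy*

i) $\alpha_n\to0$, $\sum\alpha_n=\infty$ *and* $\sum|\alpha_{n+1}-\alpha_n|<\infty$;

ii) $\beta_n\to\beta<1$;

iii) $\lambda_n\to\lambda\in(0,2\alpha)$.

*Then $\{x_n\}$ converges strongly to the unique $\omega\in\Omega$ such that*

$$
\langle u+\gamma f(\omega)-(I+\mu A)\omega,\ p-\omega\rangle\le0\quad\text{for all }p\in\Omega.\tag{3.2}
$$

*If $A$ is self-adjoint and $h$ is a potential for $\gamma f$, then $\omega$ is the unique solution of (1.2).*

**Proof.** Put $D=I+\mu A$, and choose $\tau>0$ with $\rho:=\gamma k+\tau<1+\mu\bar\gamma$. Since

$$
\|I-tD\|^2\le1-2t(1+\mu\bar\gamma)+t^2\|D\|^2\qquad(t\ge0),
$$

there is $t_0\in(0,1/\rho)$ such that $\|I-tD\|\le1-\rho t$ for $0\le t\le t_0$. For these $t$, the mapping $G_t(x,w)=t(u+\gamma f(x))+(I-tD)w$ satisfies

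$$
\|G_t(x,w)-G_t(x',w')\|\le(1-\tau t)\max\{\|x-x'\|,\|w-w'\|\}.\tag{3.3}
$$

The limit $T$ is a nonexpansive self-mapping of $C$, so $\Omega$ is closed and convex. The contraction $x\mapsto P_\Omega G_{t_0}(x,x)$ of $\Omega$ has a unique fixed point $\omega$, and its fixed point equation is exactly (3.2). Put $v=u+\gamma f(\omega)-D\omega$, so that $G_t(\omega,\omega)=\omega+tv$. After discarding finitely many terms we may assume $\alpha_n\le t_0$. Then $a_n=\tau\alpha_n$ meets the hypotheses of Lemma 2.1.

*Step 1: the error inequality.* The mappings $U_n=T_nJ_{\lambda_n}$ and $V_n=(1-\beta_n)I+\beta_nU_n$ are nonexpansive and fix $\omega$. The scheme reads

$$
y_n=P_CG_{\alpha_n}(x_n,U_nx_n),\qquad x_{n+1}=V_ny_n.
$$

Let $r_n=\|y_n-\omega\|$. For $n\ge2$ we have $\|U_nx_n-\omega\|\le\|x_n-\omega\|\le r_{n-1}$, so (2.1) and (3.3) give

$$
r_n^2\le\langle G_{\alpha_n}(x_n,U_nx_n)-\omega,\ y_n-\omega\rangle\le(1-a_n)r_{n-1}r_n+\alpha_n\langle v,y_n-\omega\rangle.
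$$

It follows that $r_n\le(1-a_n)r_{n-1}+a_n\|v\|/\tau$. Hence $r_n\le\max\{r_1,\|v\|/\tau\}$, and $\{y_n\}$, $\{x_n\}$, $\{U_nx_n\}$ are bounded. Using $2r_{n-1}r_n\le r_{n-1}^2+r_n^2$ in the same inequality, we also get

$$
r_n^2\le(1-a_n)r_{n-1}^2+2\alpha_n\langle v,y_n-\omega\rangle.\tag{3.4}
$$

*Step 2: passing to averages.* Define a bounded sequence in $C$ by

$$
z_1=y_1,\qquad z_n=(1-a_n)z_{n-1}+a_ny_n.
$$

By (3.4), the numbers $s_n=r_n^2-\frac2\tau\langle v,z_n-\omega\rangle$ satisfy $s_n\le(1-a_n)s_{n-1}$, so $\limsup s_n\le0$. Choose a subsequence $z_{n_i}\rightharpoonup z\in C$ along which $\langle v,z_n-\omega\rangle$ tends to its upper limit. Then

$$
\limsup_{n\to\infty}r_n^2\le\frac2\tau\langle v,z-\omega\rangle.\tag{3.5}
$$

*Step 3: the point $z$ lies in $\Omega$.* Let $W=UV$, with $U$ and $V$ as in Lemma 2.2. Pointwise convergence of nonexpansive mappings is preserved under composition, so ii) and iii) show that $W_n=U_nV_{n-1}$ converges pointwise to $W$. Since $W_ny_{n-1}=U_nx_n\in C$,

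$$
\|y_n-W_ny_{n-1}\|\le\alpha_n\|u+\gamma f(x_n)-DU_nx_n\|\to0.
$$

Consequently

$$
\|y_n-Wz\|\le\|y_n-W_ny_{n-1}\|+\|y_{n-1}-z\|+\|W_nz-Wz\|=\|y_{n-1}-z\|+o(1).
$$

Put $g_n=\|y_n-z\|^2$, a bounded sequence. Squaring gives $\|y_n-Wz\|^2\le g_{n-1}+\varepsilon_n$ with $\varepsilon_n\to0$. Thus the continuous *affine* function

$$
\ell(y)=\|y-Wz\|^2-\|y-z\|^2
$$

satisfies $\ell(y_n)\le g_{n-1}-g_n+\varepsilon_n$, and so

$$
\ell(z_n)=(1-a_n)\ell(z_{n-1})+a_n\ell(y_n)\le(1-a_n)\ell(z_{n-1})+a_n(g_{n-1}-g_n+\varepsilon_n).
$$

By Lemma 2.1,

$$
\|z-Wz\|^2=\ell(z)=\lim_{i\to\infty}\ell(z_{n_i})\le0.
$$

Hence $z\in F(W)=\Omega$ by Lemma 2.2. Now (3.2) and (3.5) give $r_n\to0$, and therefore $\|x_{n+1}-\omega\|\le r_n\to0$.

Finally, suppose that $A$ is self-adjoint and $h'=\gamma f$. The objective $\varphi$ in (1.2) has gradient $Dx-\gamma f(x)-u$, which is $\tau$-strongly monotone on $C$ and equals $-v$ at $\omega$. For $p\in\Omega$, integration along the segment from $\omega$ to $p$ and (3.2) give

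$$
\varphi(p)-\varphi(\omega)\ge-\langle v,p-\omega\rangle+\frac\tau2\|p-\omega\|^2\ge\frac\tau2\|p-\omega\|^2.
$$

So $\omega$ is the unique minimizer. ∎

**Remark 3.1.** Theorem 3.1 contains the theorem of [1]. If $C\pm C\subset C$, then $C$ is a closed subspace. An operator $A$ on $C$ with constant $\bar\gamma<1$ extends to $H$ as the identity on $C^\perp$, keeping that constant and any self-adjointness. The bracket in (3.1) then lies in $C$, so (3.1) is (1.1). Moreover, $\gamma k<(1+\mu)\bar\gamma<1+\mu\bar\gamma$, and (a), (b) imply i)–iii), because sequences of bounded variation converge.

The new hypotheses are strictly weaker. For example, let $T_n$ replace the first $n$ coordinates of a vector in $\ell^2$ by zero. Then $T_n\to0$ pointwise and $\bigcap_nF(T_n)=\{0\}$, but (c) fails.

**Remark 3.2.** The case $\beta=1$ must be excluded. Take $C=H=\mathbb R$, $T_n=-I$, $B=f=0$, $A=I$, $\mu=u=1$, $\alpha_n=1/(2n)$ and $\beta_n=1$. Then $\Omega=\{0\}$, while $x_1=-1/2$ gives $x_n=-1/2$ for all $n$.

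Self-adjointness is needed for the assertion about (1.2). Take $C=H=\mathbb R^2$, $T_n=I$ and $B=f=0$. The limit is $(I+\mu A)^{-1}u$, whereas the minimizer is $(I+\frac\mu2(A+A^*))^{-1}u$. These agree for every $u$ only if $A=A^*$.

## IV. CONCLUSION

The strong convergence theorem of [1] follows from one error inequality and one telescoping inequality for the averaged iterates, together with two elementary lemmas. Since consecutive iterates are never compared, the summability conditions on $\{T_n\}$, $\{\beta_n\}$ and $\{\lambda_n\}$ can be replaced by the convergence assumptions of Theorem 3.1. The bounded variation of $\{\alpha_n\}$ is used only in the scalar Lemma 2.1.

## REFERENCES

[1] W. Khongtham, "A general iterative scheme for variational inequality problems and fixed point problems," 2014.

[2] J. S. Jung, "A general iterative approach to variational inequality problems and optimization problems," *Fixed Point Theory Appl.*, vol. 2011, Article ID 284363, 2011.

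[3] B. Halpern, "Fixed points of nonexpanding maps," *Bull. Amer. Math. Soc.*, vol. 73, pp. 957–961, 1967.

[4] R. Wittmann, "Approximation of fixed points of nonexpansive mappings," *Arch. Math.*, vol. 58, pp. 486–491, 1992.

[5] T. Suzuki, "Moudafi's viscosity approximations with Meir–Keeler contractions," *J. Math. Anal. Appl.*, vol. 325, pp. 342–352, 2007.

[6] K. Aoyama and Y. Kimura, "A note on the hybrid steepest descent methods," arXiv:1101.0881.

[7] K. Aoyama, Y. Kimura, W. Takahashi, and M. Toyoda, "Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space," *Nonlinear Anal.*, vol. 67, pp. 2350–2360, 2007.

[8] K. Aoyama and M. Toyoda, "Approximation of common fixed points of strongly nonexpansive sequences in a Banach space," arXiv:1804.10757.

[9] E. Sulaver, "Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems," arXiv:2612.42517.

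[10] J.-B. Baillon, "Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert," *C. R. Acad. Sci. Paris Sér. A-B*, vol. 280, pp. A1511–A1514, 1975.

[11] H. Brézis and F. E. Browder, "Nonlinear ergodic theorems," *Bull. Amer. Math. Soc.*, vol. 82, pp. 959–961, 1976.

[12] T. Shimizu and W. Takahashi, "Strong convergence to common fixed points of families of nonexpansive mappings," *J. Math. Anal. Appl.*, vol. 211, pp. 71–83, 1997.

[13] N. Shioji and W. Takahashi, "Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces," *Proc. Amer. Math. Soc.*, vol. 125, pp. 3641–3645, 1997.

[14] G. Marino and H.-K. Xu, "A general iterative method for nonexpansive mappings in Hilbert spaces," *J. Math. Anal. Appl.*, vol. 318, pp. 43–52, 2006.

[15] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

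[16] H.-K. Xu, "Iterative algorithms for nonlinear operators," *J. London Math. Soc.*, vol. 66, pp. 240–256, 2002.

[17] R. E. Bruck and S. Reich, "Nonexpansive projections and resolvents of accretive operators in Banach spaces," *Houston J. Math.*, vol. 3, pp. 459–470, 1977.
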